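\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lc}{\mathscr{L}}
\newcommand{\Cc}{\mathscr{C}}
\newcommand{\Sym}{\mathrm{S}}
\newcommand{\rb}{\mathrm{r}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\tw}{tw}

\title{The exact tail exponent of covariance estimation\\ in a graphical Gaussian model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
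\maketitle

\begin{abstract}
With $n$ observations of $p$ unconstrained Gaussian variables, the relative error of the sample covariance matrix has finite moments exactly of the orders below $(n-p+1)/2$. We determine the number that replaces $p$ in an arbitrary graphical Gaussian model. It is van der Holst's version $\nu$ of the Colin de Verdi\`ere number of the graph. For $n\ge3\nu+2$ the relative error of the maximum likelihood estimator has uniformly bounded moments exactly of the orders below $(n-\nu+1)/2$, and no estimator does better. For several classes of graphs, including long grids, this holds for all $n\ge\nu$. We also prove, for every graph, that $\nu$ is exactly the number of observations needed for the maximum likelihood estimator to exist almost surely in the model and in all of its boundary models.
\end{abstract}

\section{Introduction}\label{sec:intro}
How many observations does a graphical Gaussian model need? The question goes back to Dempster \cite{D72} and was popularized by Lauritzen. Following Ben-David \cite{BD} we call it the D\&L problem. It has been studied in two forms. Form (I) asks that the maximum likelihood estimator (MLE) of the covariance matrix exist with probability one. Its answer for a graph $\G$ is the weak Gaussian rank $\rb_w(\G)$, also known as the maximum likelihood threshold. Form (II) asks that the MLE exist for all observations in general position, and its answer is the Gaussian rank $\rb(\G)$.

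Neither number says how far the estimate may be from the truth. To measure this, define for positive definite matrices $\tilde\Sigma$ and $\Sigma$ the \emph{relative error}
\[
\Delta=\Delta(\tilde\Sigma,\Sigma)=\min\{t\ge1:\ t^{-1}\Sigma\preceq\tilde\Sigma\preceq t\Sigma\}.
\]
This is the largest factor by which $\tilde\Sigma$ misjudges the variance of a linear combination of the variables. An \emph{estimator} is any measurable function of the sample with positive definite values. Throughout, $\sup_\Sigma$ runs over all covariance matrices in the model.

\medskip
\noindent\textbf{D\&L problem (III)} Given $\G$ and $s>0$, determine the smallest number $\rb_s(\G)$ of observations for which some estimator satisfies $\sup_\Sigma\E_\Sigma\Delta^s<\infty$.
\medskip

The closest earlier results are the following. Here $\G=(V,E)$ has $p$ vertices.
\begin{itemize}
\item[(R1)] \cite{Buhl} The weak Gaussian rank lies between the clique number $\omega(\G)$ and $\tw(\G)+1$, where $\tw$ is the treewidth.
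\item[(R2)] \cite{BD} We have $\kappa^*(\G)+1\le\rb(\G)\le\delta^*(\G)+1$, where $\kappa^*$ is the subgraph connectivity number and $\delta^*$ is the degeneracy. Thus three observations give existence on every grid. Further bounds on $\rb_w$ come from algebraic geometry and rigidity theory \cite{Uh,GS,BS,BDG}.
\item[(R3)] For the complete graph, Wishart theory \cite{Mu} shows that the MLE has $\E\Delta^s<\infty$ exactly when $s<(n-p+1)/2$. For decomposable graphs the closed form of the MLE \cite{L96} reduces such questions to the cliques.
\item[(R4)] \cite{DMR} The minimax rate in total variation is $\min\{1,\sqrt{(p+|E|)/n}\}$. This is informative once $n$ exceeds the number of parameters.
\end{itemize}
For a non-decomposable graph the MLE has no closed form, and the law of $\Delta$ may depend on $\Sigma$. We show that its worst-case tail exponent is nevertheless given by an exact formula. The formula involves van der Holst's parameter $\nu^=(\G)$ \cite{vdH}, a variant of a parameter of Colin de Verdi\`ere \cite{CdV}. The range in which we prove it involves the Gram dimension $\gd(\G)$ of Laurent and Varvitsiotis \cite{LV}. Both are defined in Section \ref{sec:pre}, and $\nu^=(\G)\le\gd(\G)\le\tw(\G)+1$.

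\begin{Theorem}\label{thm:main}
Let $\G$ be a graph, and put $\nu=\nu^=(\G)$ and $g=\min\{\gd(\G),2\nu+1\}$. Let $s>0$.
\begin{enumerate}
\item[(a)] Let $n\ge2g-\nu$, which holds in particular if $n\ge3\nu+2$. Then the MLE exists with probability one, it satisfies $\sup_\Sigma\E_\Sigma\Delta^s<\infty$ if $s<(n-\nu+1)/2$, and
\begin{equation}\label{eq:tail}
\sup_\Sigma{\Pr}_\Sigma(\Delta>t)=t^{-(n-\nu+1)/2+o(1)}\qquad(t\to\infty).
\end{equation}
\item[(b)] For any $n$, if $s\ge(n-\nu+1)/2$, then every estimator has $\sup_\Sigma\E_\Sigma\Delta^s=\infty$.
\end{enumerate}
Consequently $\rb_s(\G)=\nu^=(\G)+\lfloor2s\rfloor$ whenever $s\ge g-\nu$.
\end{Theorem}

The number $\nu$ comes from the boundary of the model. Let $K$ be an inverse covariance matrix in the model, and let $\Omega\succeq0$ vanish on the non-edges of $\G$. As $t\to\infty$, the distribution $\N_p(0,(K+t\Omega)^{-1})$ tends to a Gaussian distribution on $\ker\Omega$. As $K$ varies, these limits form a model on $\ker\Omega$, to which the operation can be applied again. We call the resulting models the \emph{boundary models} of $\G$, in the spirit of the closures of exponential families in \cite{CM}. When they are included, form (I) has an exact answer for every graph.

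\begin{Theorem}\label{thm:boundary}
The smallest number of observations for which the MLE exists with probability one in the graphical model of $\G$ and in each of its boundary models is $\nu^=(\G)$.
\end{Theorem}

\noindent For example, the following facts are obtained in Section \ref{sec:app}.
\begin{enumerate}
\item[(a)] A cycle has $\rb_s=3+\lfloor2s\rfloor$ for all $s>0$.
\item[(b)] A $k\times m$ grid with $m\ge2k\ge4$ has $\rb_s=k+1+\lfloor2s\rfloor$ for all $s>0$, although its Gaussian rank is $3$.
\item[(c)] On this grid a bounded Stein risk needs exactly $k+1$ observations, and a bounded Kullback--Leibler risk needs exactly $k+3$.
\end{enumerate}

Two things are not settled here. Our constants come from compactness and are not explicit. Also, we do not determine the exponent for $\nu\le n<2g-\nu$. This range is empty when $\gd(\G)=\nu^=(\G)$, and we know of no graph for which that equality fails.

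Section \ref{sec:pre} contains notation and background. In Section \ref{sec:limit} we standardize the model at each of its points and study the limits of the standardized models. We prove Theorem \ref{thm:boundary} there, by deforming a model into a decomposable one and applying the degeneracy bound. We then bound the dimensions of certain linear families of matrices in a limit model. Section \ref{sec:main} turns these dimension bounds into Theorem \ref{thm:main}. Section \ref{sec:app} treats special graphs.

\section{Preliminaries}\label{sec:pre}
\subsection{Graph and matrix notation}
Graphs are simple, with vertex set $[p]=\{1,\dots,p\}$. The set consisting of a vertex $i$ and its neighbors is $N[i]$. The space $\Sym(p)$ of symmetric $p\times p$ matrices carries the trace inner product, and we identify its elements with quadratic forms. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the Moore--Penrose inverse. Subspaces converge when their orthogonal projections converge. Thus limits preserve dimension, and every sequence of subspaces has a convergent subsequence.

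\subsection{Linear models and the maximum likelihood problem}
A \emph{model} is a linear subspace $Z\subseteq\Sym(p)$ containing a positive definite matrix. It stands for the distributions $\N_p(0,\Sigma)$ with $\Sigma^{-1}\in Z$. We write $Z_+$ for the set of positive semidefinite elements of $Z$. The graphical model $Z_\G$ consists of the matrices whose off-diagonal entries vanish at the non-edges of $\G$.

For a subspace $U\subseteq\R^p$, let $Z|_U$ be the space of restrictions to $U$ of the forms in $Z$. The boundary models of $Z$ arise by repeatedly restricting to the nonzero kernel of a positive semidefinite element. The models $M^\top ZM$, with $M$ invertible, are \emph{congruent} to $Z$. A congruence is a linear change of the variables. It commutes with taking the MLE and leaves $\Delta$ unchanged.

The observations are the columns of $X\in\R^{p\times n}$, and $\mathcal S=XX^\top/n$. Call $X$ \emph{bad} for $Z$ if $AX=0$ for some nonzero $A\in Z_+$. In that case the log-likelihood $\log\det K-\tr(K\mathcal S)$ is unbounded along $K+tA$. Otherwise $\tr(A\mathcal S)\ge c\|A\|$ on $Z_+$ for some $c>0$. Then the MLE $\hat\Sigma$ exists and satisfies
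\begin{equation}\label{eq:mle}
\hat\Sigma^{-1}\in Z,\qquad\tr(A\hat\Sigma)=\tr(A\mathcal S)\quad\text{for all }A\in Z.
\end{equation}
Let $\rb_w(Z)$ be the least $n$ for which the bad matrices form a null set. They then form a null set for all larger $n$ as well.

\subsection{Graph parameters}
Let $\nu(Z)$ be the largest dimension of a subspace $U=\ker\Omega$, with $\Omega\in Z_+$, such that $Z|_U$ consists of all quadratic forms on $U$. The last condition says that no nonzero $Y\in Z^\perp$ satisfies $\Omega Y=0$. This is the strong Arnold property, and $\nu^=(\G)=\nu(Z_\G)$ \cite[Definition 5]{LV}.

Let $\gd(Z)$ be the least $k$ such that for every $Y\succeq0$ there is $Y'\succeq0$ of rank at most $k$ with $Y-Y'\in Z^\perp$. Put $\gd(\G)=\gd(Z_\G)$. Both $\nu(Z)$ and $\gd(Z)$ are invariant under congruence. We use the following facts from \cite{vdH,LV}.
\begin{enumerate}
\item[(1)] The parameter $\nu^=$ does not increase on passing to a minor, and $\nu^=(K_p)=p$.
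\item[(2)] We have $\nu^=(\G)\le\gd(\G)\le\min\{\tw(\G)+1,\sqrt{2(p+|E|)}\}$.
\item[(3)] For $k\le3$, each of $\nu^=(\G)\le k$ and $\gd(\G)\le k$ holds exactly when $\G$ has no $K_{k+1}$ minor. For $k=4$, each holds exactly when $\G$ has neither a $K_5$ nor a $K_{2,2,2}$ minor.
\end{enumerate}

\subsection{Semialgebraic sets}\label{sec:semi}
We need two standard facts \cite[Chapters 6 and 7]{vdD}. A surjective semialgebraic map has a semialgebraic right inverse. The domain of a semialgebraic map is a finite union of $C^1$ submanifolds on each of which the map is $C^1$. If the domain has positive Lebesgue measure, one of these submanifolds is open.

\section{The limit models of a graph}\label{sec:limit}
\subsection{Some basic properties of limit models}
Call a model \emph{standard} if it contains $I$. If $\Sigma^{-1}\in Z$, the change of variables $x\mapsto\Sigma^{-1/2}x$ turns $\Sigma$ into $I$ and $Z$ into the standard model $\Sigma^{1/2}Z\Sigma^{1/2}$. Let $\Lc(Z)$ be the closure of the set of standard models congruent to $Z$. It is a compact set of standard models, which we call the \emph{limit models} of $Z$.

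\begin{Lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Let $\mathscr A$ be the closure of the set of standard members of a congruence-invariant family of models. Then $\Lc(Z)\subseteq\mathscr A$ for every $Z\in\mathscr A$.
\item[(b)] If $Z'\in\Lc(Z)$, then $\nu(Z')\le\nu(Z)$ and $\gd(Z')\le\gd(Z)$.
\item[(c)] If $U=\ker\Omega\ne0$ with $\Omega\in Z_+$, then $\nu(Z|_U)\le\nu(Z)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $Z_j\to Z$ be standard members of the family. Suppose $M^\top KM=I$ with $K\in Z$. Choose $K_j\in Z_j$ with $K_j\to K$, and set $M_j=K_j^{-1/2}K^{1/2}M$. The models $M_j^\top Z_jM_j$ are standard and tend to $M^\top ZM$, which therefore lies in the closed set $\mathscr A$.

(b) Let $Z_j\to Z'$ be standard models congruent to $Z$. The first inequality is the usual stability of the strong Arnold property \cite{CdV}. Let $\Omega\in Z'_+$ attain $\nu(Z')$, and write matrices in blocks along $U=\ker\Omega$ and $U^\perp$. The Schur complement $A\mapsto A_{11}-A_{12}A_{22}^{-1}A_{21}$ has derivative $A\mapsto A_{11}$ at $\Omega$, and this derivative is surjective on $Z'$. Identify $Z'$ with $Z_j$ by orthogonal projection. The implicit function theorem then gives $\Omega_j\in Z_j$ with $\Omega_j\to\Omega$ and zero Schur complement. For large $j$ we have $\Omega_j\succeq0$, and $\ker\Omega_j\to U$. Surjectivity of the restriction map is an open condition, so $\nu(Z_j)\ge\dim U$ for large $j$.

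For the second inequality let $Y\succeq0$. Choose $Y_j\succeq0$ of rank at most $\gd(Z)$ with $Y-Y_j\in Z_j^\perp$. As $I\in Z_j$, we have $\tr Y_j=\tr Y$. So the $Y_j$ have a limit point $Y'$, and $Y-Y'$ is orthogonal to $Z'$.

(c) We may assume that $Z$ is standard. As $\epsilon\to0$, the matrix
\begin{equation}\label{eq:M}
M_\epsilon=(I+\epsilon^{-2}\Omega)^{-1/2}
\end{equation}
tends to the orthogonal projection onto $U$. The models $M_\epsilon ZM_\epsilon$ are standard. Let $Z_1\in\Lc(Z)$ be a limit point of them. It contains $A\oplus0$ for every $A\in Z|_U$. Since it contains $I$, it also contains $0\oplus I$. If $\Omega'$ attains $\nu(Z|_U)$, then $\Omega'\oplus I$ shows that $\nu(Z_1)\ge\nu(Z|_U)$. Now apply (b).
\end{proof}

\subsection{Reduction to a decomposable graph}
Call a model \emph{split} if it contains $\ell_1\ell_1^\top,\dots,\ell_p\ell_p^\top$ for some basis $\ell_1,\dots,\ell_p$ of $\R^p$. Graphical models are split. So is every restriction of a split model, because the restricted linear forms still span the dual space.

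\begin{Proposition}\label{prop:split}
Let $Z\subseteq\Sym(p)$ be split and let $n\ge\nu(Z)$. For almost every $X\in\R^{p\times n}$, the map $A\mapsto AX$ is injective on $Z$. In particular $\rb_w(Z)\le\nu(Z)$ and $\dim Z\le\nu(Z)\,p$.
\end{Proposition}
\begin{proof}
After a congruence, $Z$ contains all diagonal matrices. Let $D_\epsilon$ be the diagonal matrix with entries $\epsilon^{2^i}$. The models $D_\epsilon ZD_\epsilon$ also contain all diagonal matrices. The weights $2^i+2^j$, for $i\le j$, are distinct. Take a basis of $Z$ in echelon form, with the entries ordered by increasing weight. It shows that $D_\epsilon ZD_\epsilon$ tends to a coordinate subspace as $\epsilon\to0$. Hence $Z_\Hc\in\Lc(Z)$ for some graph $\Hc$. Among all such graphs choose one with the largest sum of squared degrees.

We claim that $N[i]$ and $N[j]$ are nested for each edge $ij$ of $\Hc$. Suppose instead that $a=|N[i]\setminus N[j]|$ and $b=|N[j]\setminus N[i]|$ are positive. In the forms of $Z_\Hc$, substitute $x_j+\epsilon x_i$ for $x_i$. This preserves the span of $x_i^2,x_ix_j,x_j^2$. It preserves the span of $x_lx_i,x_lx_j$ for each common neighbor $l$. For $l\in N[i]\setminus N[j]$ it turns $x_lx_i$ into $x_lx_j+\epsilon x_lx_i$, and it fixes all other monomials of $Z_\Hc$. The resulting models are standard and tend to $Z_{\Hc'}$, where $\Hc'$ is obtained by moving these $a$ edges from $i$ to $j$. By Lemma \ref{lem:basic}(a), $Z_{\Hc'}\in\Lc(Z)$. But the sum of squared degrees has grown by $2ab$, a contradiction.

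Number the vertices of $\Hc$ by non-increasing degree. If $i<j$ are adjacent, then $N[j]\subseteq N[i]$. So each vertex forms a clique with its earlier neighbors. The diagonal matrix with zeros on a clique and ones elsewhere shows that a clique has at most $\nu(Z_\Hc)$ vertices, and $\nu(Z_\Hc)\le n$ by Lemma \ref{lem:basic}(b).

Choose $X$ so that every set of at most $n$ rows is linearly independent. Suppose $0\ne A\in Z_\Hc$ and $AX=0$. By symmetry, the last nonzero row of $A$ is supported on its own vertex and the earlier neighbors of that vertex. It is thus a linear relation among at most $n$ rows of $X$, which is impossible. So $A\mapsto AX$ is injective on $Z_\Hc$. It is then injective on some nearby model $M^\top ZM$, and $A\mapsto AMX$ is injective on $Z$. Injectivity follows from the non-vanishing of a minor that is polynomial in the data matrix. Hence it holds almost everywhere.
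\end{proof}

\begin{Remark}
The passage from $\Hc$ to $\Hc'$ is the Kelmans transformation \cite{Ke}, and the last step is the degeneracy bound of \cite{BD,GS}. For $Z=Z_\G$ the proposition is an analogue for $\nu^=$ of the relation between stresses and the Colin de Verdi\`ere number $\mu$ proposed by Nevo \cite{Ne}, whose approach uses algebraic shifting.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:boundary}]
Let $Z$ be $Z_\G$ or one of its boundary models. Then $Z$ is split, and $\nu(Z)\le\nu^=(\G)$ by Lemma \ref{lem:basic}(c). So $\rb_w(Z)\le\nu^=(\G)$. By the definition of $\nu^=(\G)$, one such $Z$ is the unconstrained model in dimension $\nu^=(\G)$. That model needs $\nu^=(\G)$ observations.
\end{proof}

\subsection{Square systems}
A limit of split models need not be split, so Proposition \ref{prop:split} does not apply directly to limit models. We use the following notion instead. A \emph{square system of height $d$} in $Z$ is a nonzero linear subspace $T\subseteq\R^{d\times p}$ such that $\psi^\top\psi\in Z$ for all $\psi\in T$. By polarization, $\psi^\top\phi+\phi^\top\psi\in Z$ for all $\psi,\phi\in T$. Counting linear equations gives
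\begin{equation}\label{eq:kill}
\dim T>kd\ \Longrightarrow\ \text{for each }X\in\R^{p\times k}\text{ there is }0\ne\psi\in T\text{ with }\psi X=0.
\end{equation}
In that case every $X\in\R^{p\times k}$ is bad.

Square systems arise by magnifying smooth families. Let $\theta\mapsto\Omega(\theta)\in Z_+$ be a $C^1$ map on an open subset of $\R^m$, whose values have constant rank $d\ge1$. Near a point $\theta_0$ we can write $\Omega(\theta)=\psi(\theta)^\top\psi(\theta)$ with $\psi(\theta)\in\R^{d\times p}$ of class $C^1$. Indeed, take $\psi=\Omega[\alpha,\alpha]^{-1/2}\Omega[\alpha,[p]]$ for a non-singular $d\times d$ principal submatrix $\Omega[\alpha,\alpha]$. Let $\dot\psi_h$ be the derivative of $\psi$ at $\theta_0$ in the direction $h$. Let $P$ be the orthogonal projection onto $\ker\Omega(\theta_0)$.

\begin{Lemma}\label{lem:tangent}
Suppose $Z$ is standard. There is $\psi_0\in\R^{d\times p}$ with kernel $\ker\Omega(\theta_0)$ such that
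\[
T=\{c\psi_0+\dot\psi_hP:\ c\in\R,\ h\in\R^m\}
\]
is a square system in some member of $\Lc(Z)$. If $\theta\mapsto\ker\Omega(\theta)$ is an immersion at $\theta_0$, then $\dim T=m+1$.
\end{Lemma}
\begin{proof}
Define $M_\epsilon$ by \eqref{eq:M} with $\Omega=\Omega(\theta_0)$, and let $Z_1$ be a limit point of $M_\epsilon ZM_\epsilon$. Put $\psi_0=\psi(\theta_0)(\Omega^\dagger)^{1/2}$. As $\epsilon\downarrow0$ we have $M_\epsilon\to P$ and
\[
\epsilon^{-1}\psi(\theta_0)M_\epsilon=\psi(\theta_0)(\epsilon^2I+\Omega)^{-1/2}\to\psi_0 .
\]
Therefore $\phi_\epsilon=\epsilon^{-1}\psi(\theta_0+\epsilon h)M_\epsilon$ tends to $\phi=\psi_0+\dot\psi_hP$. Since $\phi_\epsilon^\top\phi_\epsilon\in M_\epsilon ZM_\epsilon$, we get $\phi^\top\phi\in Z_1$. This deals with $c=1$. Scaling gives every $c\ne0$, and continuity gives $c=0$.

Let $P(\theta)$ be the orthogonal projection onto $\ker\Omega(\theta)$, and suppose $\dot\psi_hP=0$. Differentiating $\psi(\theta)P(\theta)=0$ gives $(I-P)\dot P_h=0$. Also $\dot P_h$ is symmetric and $P\dot P_hP=0$, so $\dot P_h=0$. For an immersion this forces $h=0$. Finally $\psi_0\ne0$ and $\psi_0P=0$, so $\psi_0$ is not of the form $\dot\psi_hP$.
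\end{proof}

Fix a positive integer $\nu$. Let $\Cc_p$ be the closure of the set of standard split models $Z\subseteq\Sym(p)$ with $\nu(Z)\le\nu$. By Lemma \ref{lem:basic}(a) and Proposition \ref{prop:split},
\begin{equation}\label{eq:C}
Z\in\Cc_p\ \Longrightarrow\ \Lc(Z)\subseteq\Cc_p\ \text{ and }\ \dim Z\le\nu p .
\end{equation}
The next lemma lowers the number of variables when a square system does not involve all of them.

\begin{Lemma}\label{lem:reduce}
Let $T$ be a square system in $Z\in\Cc_p$ whose elements have a common nonzero null vector. Then, for some $1\le p'<p$, a member of $\Cc_{p'}$ has a square system of the same height and dimension as $T$.
\end{Lemma}
\begin{proof}
Let $Z_j\to Z$ be standard split models with $\nu(Z_j)\le\nu$. Let $B\subseteq Z$ be the span of the matrices $\psi^\top\psi$ with $\psi\in T$. By hypothesis $I\notin B$. Choose subspaces $B_j\subseteq Z_j$ with $B_j\to B$. Then $I\notin B_j$ for large $j$. Consider the semidefinite program
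\[
\text{minimize }\tr Y\quad\text{subject to}\quad Y\succeq0,\quad Y-I\in B_j^\perp .
\]
It has a minimizer $Y_j$, and $\tr Y_j\le p$. The point $Y=I$ is strictly feasible. So semidefinite duality gives $A_j\in B_j$ such that $\Omega_j=I-A_j\succeq0$ and $\Omega_jY_j=0$. Note that $\Omega_j$ is a nonzero element of $Z_j$.

Let the columns of $Q_j$ be an orthonormal basis of $\ker\Omega_j$. Along a subsequence, $Q_j$ has a fixed number $p'<p$ of columns, $Q_j\to Q$, $Y_j\to Y$ and $Q_j^\top Z_jQ_j\to Z'$. The range of $Y$ lies in that of $Q$. Since $Y-I\in B^\perp$, we have $\tr(\psi Y\psi^\top)=\|\psi\|_F^2$ for $\psi\in T$. Hence $\psi\mapsto\psi Q$ is injective on $T$, and in particular $p'\ge1$.

The models $Q_j^\top Z_jQ_j$ are standard and split, and their parameter is at most $\nu$ by Lemma \ref{lem:basic}(c). Thus $Z'\in\Cc_{p'}$. As $Z'\supseteq Q^\top ZQ$, the space $TQ$ is a square system in $Z'$.
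\end{proof}

\begin{Proposition}\label{prop:dim}
Let $\nu$ and $g$ be as in Theorem \ref{thm:main}. Let $T$ be a square system of height $d$ in a member of $\Lc(Z_\G)$. Then $\dim T\le gd$. If $d=1$, then $\dim T\le\nu$.
\end{Proposition}
\begin{proof}
Note that $\Lc(Z_\G)\subseteq\Cc_p$.

\emph{The case $d=1$.} By repeated use of Lemma \ref{lem:reduce} we may assume that $T$ has no common nonzero null vector and lies in some $Z\in\Cc_{p'}$. Then $T=\R^{1\times p'}$ and $Z=\Sym(p')$. The models converging to $Z$ have the same dimension, so they also equal $\Sym(p')$. Hence $\dim T=p'=\nu(\Sym(p'))\le\nu$.

\emph{The bound $\gd(\G)\,d$.} Let $T$ lie in $Z\in\Lc(Z_\G)$. By Lemma \ref{lem:basic}(b) there is a matrix $X$ with $\gd(\G)$ columns such that $XX^\top-I\in Z^\perp$. Then $\|\psi X\|_F=\|\psi\|_F$ on $T$, and \eqref{eq:kill} gives the bound.

\emph{The bound $(2\nu+1)d$.} Put $k=2\nu+1$. By \eqref{eq:kill} it is enough to show that $\rb_w(Z)\le k$ for all $p$ and all $Z\in\Cc_p$. Take a counterexample $Z$ with $p$ minimal. By Section \ref{sec:semi} there is an open set of matrices $X\in\R^{p\times k}$ carrying a $C^1$ map $\Omega(X)\in Z_+$ with $\Omega(X)X=0$, whose values have a constant rank $e\ge1$. Apply Lemma \ref{lem:tangent} at a point $X_0$ of this set. We obtain a square system $W$ of height $e$ in some $Z_1\in\Cc_p$.

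Differentiating $\psi(X)X=0$ and using $PX_0=X_0$ gives $\dot\psi_HPX_0=-\psi(X_0)H$. Since $\psi(X_0)$ has rank $e$, the map
\begin{equation}\label{eq:ev}
W\to\R^{e\times k},\qquad\phi\mapsto\phi X_0,
\end{equation}
is surjective. Its kernel contains $\psi_0$, so $\dim W>ke$. If $W$ had a common nonzero null vector, Lemma \ref{lem:reduce} and \eqref{eq:kill} would give a smaller counterexample. Hence the rows of the elements of $W$ span $\R^p$.

Let $x_1,\dots,x_k$ be the columns of $X_0$. For $J\subseteq[k]$ put
\[
W_J=\{\phi\in W:\ \phi x_a=0\text{ for all }a\notin J\}.
\]
Let $R_J\subseteq\R^p$ be the span of the rows of the elements of $W_J$. Let $B_J\subseteq Z_1$ be the span of the matrices $\phi^\top\chi+\chi^\top\phi$ with $\phi,\chi\in W_J$. Because \eqref{eq:ev} is surjective, $W_J=W_\emptyset+\sum_{a\in J}W_{\{a\}}$. So $R_J=R_\emptyset+\sum_{a\in J}R_{\{a\}}$.

Order the columns greedily, so that each index enlarges $R_J$ as much as possible. The increments of $j\mapsto\dim R_{[j]}$ are then non-increasing. As $R_{[k]}=\R^p$, we get $\dim R_{[j]}\ge jp/k$ for $0\le j\le k$.

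For $j<k$, the map $A\mapsto Ax_{j+1}$ vanishes on $B_{[j]}$. For $\phi\in W_{[j]}$ and $\chi\in W_{\{j+1\}}$ it sends $\phi^\top\chi+\chi^\top\phi$ to $\phi^\top(\chi x_{j+1})$. Here $\chi x_{j+1}$ can be any vector of $\R^e$. So the image of $B_{[j+1]}$ contains $R_{[j]}$, and $\dim B_{[j+1]}\ge\dim B_{[j]}+jp/k$. Finally $B_\emptyset$ contains $\psi_0^\top\psi_0\ne0$. Therefore
\[
\dim Z_1\ge1+\sum_{j=0}^{k-1}\frac{jp}{k}=1+\nu p,
\]
which contradicts \eqref{eq:C}.
\end{proof}

\section{The proof of Theorem \ref{thm:main}}\label{sec:main}
\subsection{The upper bound: moments of order $s<(n-\nu+1)/2$}
Write $\Lc=\Lc(Z_\G)$. Fix $n\ge2g-\nu$ and $0<s<(n-\nu+1)/2$. Every square system $T$ of height $d$ in a member of $\Lc$ satisfies
\begin{equation}\label{eq:codim}
nd-\dim T+1>2s .
\end{equation}
Indeed, by Proposition \ref{prop:dim} the left side is at least $n-\nu+1$ when $d=1$. When $d\ge2$ it is at least $2(n-g)+1\ge n-\nu+1$, because $n\ge g$.

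For $K\succ0$ let $\mathcal E(K)=\{X\in\R^{p\times n}:\tr(X^\top KX)\le1\}$. The volume of this ellipsoid is $(\det K)^{-n/2}$ times that of the unit ball $\mathcal E(I)$. The key step is to cover the bad samples by ellipsoids that come from the model.

\begin{Lemma}\label{lem:cover}
Each $Z\in\Lc$ contains finitely many positive definite matrices $K_l$ such that every bad $X\in\mathcal E(I)$ satisfies $\tr(X^\top K_lX)<1$ for some $l$, and
\begin{equation}\label{eq:sum}
\sum_l(\det K_l)^{-n/2}(1+\|K_l\|)^s<\tfrac12 .
\end{equation}
\end{Lemma}
\begin{proof}
For $1\le d\le p$, the kernels of the elements of $Z_+$ of rank $d$ form a semialgebraic set. By Section \ref{sec:semi}, it is a finite union of $C^1$ manifolds on each of which an element of $Z_+$ with the given kernel can be chosen in a $C^1$ way. So all these kernels are covered by countably many families $\ker\Omega(\theta)$ of the following kind. The parameter $\theta$ runs over a compact cube in some $\R^m$. On a neighborhood of the cube, $\Omega=\psi^\top\psi$ is as in Lemma \ref{lem:tangent} and the kernel map is an immersion. That lemma and \eqref{eq:codim} give $nd-m>2s$.

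Fix one family and let $0<\delta<1$. As $\psi$ is Lipschitz, there is a set of $O(\delta^{-m})$ points $\theta'$ in the cube such that every $\theta$ has $\|\psi(\theta)-\psi(\theta')\|\le\delta$ for one of them. To each $\theta'$ attach
\[
K=\tfrac13\bigl(I+\delta^{-2}\Omega(\theta')\bigr)\in Z .
\]
If $X\in\mathcal E(I)$ and $\Omega(\theta)X=0$, then $\|\psi(\theta')X\|_F\le\delta$, so $\tr(X^\top KX)\le2/3$. The $d$ nonzero eigenvalues of $\Omega(\theta')$ are bounded away from $0$ and $\infty$ on the cube. Hence the family contributes $O(\delta^{nd-m-2s})$ to the sum in \eqref{eq:sum}. This tends to zero with $\delta$.

Choose $\delta$ so that the $i$th family contributes less than $2^{-i-1}$, for $i=1,2,\dots$. The bad matrices in $\mathcal E(I)$ form a compact set, so finitely many of the open sets $\{\tr(X^\top KX)<1\}$ cover them.
\end{proof}

\begin{proof}[Proof of the moment bound in Theorem \ref{thm:main}(a)]
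For $Z\in\Lc$ define
\[
h_Z(X)=\sup\{\|A\|:\ A\in Z_+,\ \tr(X^\top AX)\le1\}.
\]
This is infinite exactly when $X$ is bad. For a positive definite $K\in Z$, the model $Z^K=K^{-1/2}ZK^{-1/2}$ lies in $\Lc$ by Lemma \ref{lem:basic}(a), and
\begin{equation}\label{eq:rescale}
h_Z(X)\le\|K\|\,h_{Z^K}(K^{1/2}X).
\end{equation}
For $R>0$, let $F(R)$ be the supremum over $Z\in\Lc$ of the average of $\min\{h_Z,R\}^s$ over $\mathcal E(I)$. Clearly $F(R)\le R^s$. We bound $F(R)$ independently of $R$.

Fix $Z_0\in\Lc$, with matrices $K_l$ from Lemma \ref{lem:cover}. For $Z\in\Lc$ let $K_l(Z)$ be the orthogonal projection of $K_l$ onto $Z$. For $Z$ near $Z_0$ these matrices are positive definite and satisfy \eqref{eq:sum}. We claim that there is $C_0$ such that, for all $Z$ near $Z_0$,
\[
h_Z\le C_0\quad\text{on}\quad\mathcal E(I)\setminus\bigcup_l\mathcal E(K_l(Z)).
\]
Otherwise there are $Z_j\to Z_0$, points $X_j$ in the corresponding sets, and $A_j\in(Z_j)_+$ of norm one with $\tr(X_j^\top A_jX_j)\to0$. A limit point $X$ of the $X_j$ is bad for $Z_0$ and has $\tr(X^\top K_lX)\ge1$ for all $l$. This contradicts Lemma \ref{lem:cover}.

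The map $X\mapsto K^{1/2}X$ takes $\mathcal E(K)$ onto $\mathcal E(I)$. By \eqref{eq:rescale}, the average of $\min\{h_Z,R\}^s$ over $\mathcal E(K)$ is at most $(1+\|K\|)^sF(R)$. By \eqref{eq:sum}, for $Z$ near $Z_0$ its average over $\mathcal E(I)$ is therefore at most $C_0^s+F(R)/2$. The neighborhood and $C_0$ do not depend on $R$, and finitely many such neighborhoods cover $\Lc$. Thus $F(R)\le C+F(R)/2$ for a constant $C$, and so $F(R)\le2C$. Letting $R\to\infty$, we find that the average of $h_Z^s$ over $\mathcal E(I)$ is at most $2C$ for every $Z\in\Lc$.

Since $h_Z(cX)=c^{-2}h_Z(X)$, the same bound holds for the average over the unit sphere. If $X$ has independent standard normal entries, it follows that
\[
\E\,h_Z(X)^s\le2C\,\E\|X\|_F^{-2s}.
\]
The right side is finite because $2s<n\le np$.

Now let $\Sigma$ be in the model. After standardizing, we have $\Sigma=I$ and a model $Z\in\Lc$. As $h_Z(X)$ is finite almost surely, the MLE exists almost surely. Taking $A=I$ and $A=\hat\Sigma^{-1}$ in \eqref{eq:mle} gives $\tr\hat\Sigma=\|X\|_F^2/n$ and $\tr(X^\top\hat\Sigma^{-1}X)=np$. Hence
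\[
\Delta=\max\{\|\hat\Sigma\|,\|\hat\Sigma^{-1}\|\}\le\max\{\|X\|_F^2/n,\ np\,h_Z(X)\},
\]
and $\E\Delta^s$ is bounded independently of $\Sigma$.
\end{proof}

\subsection{The lower bound: moments of order $s\ge(n-\nu+1)/2$}
We approximate a regression on $\nu-1$ variables inside the model. Ill-conditioned Gaussian models built from graph minors were used for a different lower bound, on the preconditioned Lasso, by Kelner, Koehler, Meka and Rohatgi \cite{KKMR}. For an estimator $\tilde\Sigma$, let $\Lambda\le\Delta$ be the largest eigenvalue of $\tilde\Sigma^{-1}\Sigma$.

\begin{Proposition}\label{prop:lower}
Put $f=\max\{n-\nu+1,0\}$. Suppose that $C\ge1$ and that an estimator satisfies $\sup_\Sigma\Pr_\Sigma(\Delta>C)\le1/8$. Then for every $L\ge1$ there is a probability measure $\Pi$ on the model such that
\[
\int{\Pr}_\Sigma(\Lambda\ge u)\,d\Pi(\Sigma)\ge\tfrac18(Cu)^{-f/2}\qquad\text{for all }1\le u\le L .
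\]
\end{Proposition}
\begin{proof}
First consider an auxiliary experiment. All coordinates except $x_\nu$ are independent and standard normal, and
\[
x_\nu=\beta_1x_1+\dots+\beta_{\nu-1}x_{\nu-1}+\sigma\xi,
\]
where $\xi$ is an independent standard normal variable. The inverse covariance matrix is $B(\beta,\sigma)\oplus I$, where $B(\beta,\sigma)\in\Sym(\nu)$ has last diagonal entry $\sigma^{-2}$. Let $Q_\sigma$ be the law of $n$ observations when $\beta$ is first drawn from $\N_{\nu-1}(0,I)$.

Let $D$ be the $n\times(\nu-1)$ matrix of regressors. Under $Q_\sigma$, given all other coordinates, the vector of responses is $\N_n(0,DD^\top+\sigma^2I)$. Almost surely $DD^\top$ has exactly $f$ zero eigenvalues. Call its positive eigenvalues $\lambda_i$. Comparing the two normal densities gives, for $0<\sigma\le\sigma_0$,
\[
\frac{dQ_{\sigma_0}}{dQ_\sigma}\ge\left(\frac{\det(DD^\top+\sigma^2I)}{\det(DD^\top+\sigma_0^2I)}\right)^{1/2}\ge\Bigl(\frac{\sigma}{\sigma_0}\Bigr)^{f}\prod_i\Bigl(\frac{\lambda_i}{\lambda_i+\sigma_0^2}\Bigr)^{1/2}.
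\]
The law of $D$ does not depend on $\sigma$. Fix $\sigma_0$ so small that the last product is at least $1/2$ with probability at least $3/4$. Then for every event $\mathcal A$ and every $\sigma\le\sigma_0$,
\begin{equation}\label{eq:change}
Q_\sigma(\mathcal A)\ge\tfrac34\ \Longrightarrow\ Q_{\sigma_0}(\mathcal A)\ge\tfrac14(\sigma/\sigma_0)^f .
\end{equation}

By the definition of $\nu$, the model $Z_\G$ is congruent to a model $Z$ with two properties. It contains $\Omega=0_\nu\oplus I$, and there is a linear map $B\mapsto A(B)$ from $\Sym(\nu)$ to $Z$ such that $A(B)$ has upper left block $B$. With $M_\tau=I_\nu\oplus\tau^{-1}I$, put
\[
K_\tau(B)=M_\tau\bigl(A(B)+\tau^2\Omega\bigr)M_\tau\in M_\tau ZM_\tau .
\]
This matrix has upper left block $B$. As $\tau\to\infty$ it tends to $B\oplus I$, uniformly for bounded $B$.

Let $P_\sigma$ be the law of $n$ observations with inverse covariance matrix $K_\tau(B(\beta,\sigma))$, where $\beta$ is standard normal conditioned on $\|\beta\|\le\rho$. Put $\eta=\frac18(CL)^{-f/2}$. Choose $\rho$ large, and then $\tau$ large. Then, for all $\sigma$ with $\sigma_0^2/(CL)\le\sigma^2\le\sigma_0^2$, these matrices are positive definite and $P_\sigma$ is within $\eta$ of $Q_\sigma$ in total variation.

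Transport the estimator to the congruent model $M_\tau ZM_\tau$. This changes neither $\Delta$ nor $\Lambda$. Let $w=(\tilde\Sigma^{-1})_{\nu\nu}$, which estimates $\sigma^{-2}$. For $1\le u\le L$ take $\sigma^2=\sigma_0^2/(Cu)$ and
\[
\mathcal A=\{w\ge\sigma^{-2}/C\}=\{w\ge u\sigma_0^{-2}\}.
\]
By hypothesis $P_\sigma(\mathcal A)\ge7/8$, so $Q_\sigma(\mathcal A)\ge3/4$. By \eqref{eq:change},
\[
P_{\sigma_0}(\mathcal A)\ge\tfrac14(Cu)^{-f/2}-\eta\ge\tfrac18(Cu)^{-f/2}.
\]
Under $P_{\sigma_0}$ the event $\mathcal A$ implies $\Lambda\ge u$. So the mixing measure of $P_{\sigma_0}$, transported back to $Z_\G$, serves as $\Pi$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Suppose $s>0$, $s\ge f/2$ and $\sup_\Sigma\E_\Sigma\Delta^s<\infty$. By Markov's inequality, Proposition \ref{prop:lower} applies with some $C$. For every $L\ge1$ it gives
\[
\sup_\Sigma\E_\Sigma\Delta^s\ge\int_1^Lsu^{s-1}\cdot\tfrac18(Cu)^{-f/2}\,du\ge\tfrac s8\,C^{-f/2}\log L .
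\]
This contradiction proves (b).

The upper bound in \eqref{eq:tail} follows from the moment bound and Markov's inequality. The lower bound follows from Proposition \ref{prop:lower} with $u=L=2t$. Finally, $s<(n-\nu+1)/2$ is equivalent to $n\ge\nu+\lfloor2s\rfloor$. If $s\ge g-\nu$, every such $n$ is at least $2g-\nu$. Hence $\rb_s(\G)=\nu+\lfloor2s\rfloor$.
\end{proof}

\section{Some applications of Theorem \ref{thm:main}}\label{sec:app}
\subsection{Exact sample sizes for the classical losses}
Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\tilde\Sigma^{-1}\Sigma$. Stein's loss is $L_{\rm St}=\sum_i(\mu_i^{-1}+\log\mu_i-1)$. The Kullback--Leibler loss for predicting a new observation is, up to a factor of two, $L_{\rm KL}=\sum_i(\mu_i-\log\mu_i-1)$.

\begin{Corollary}\label{cor:loss}
Suppose $\gd(\G)=\nu^=(\G)=\nu$. Then $\rb_s(\G)=\nu+\lfloor2s\rfloor$ for all $s>0$. An estimator with bounded Stein risk exists if and only if $n\ge\nu$. An estimator with bounded Kullback--Leibler risk exists if and only if $n\ge\nu+2$. In both cases the MLE is such an estimator.
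\end{Corollary}
\begin{proof}
Here $g=\nu$, so Theorem \ref{thm:main}(a) applies for all $n\ge\nu$. We have $L_{\rm St}\le\tr(\Sigma^{-1}\tilde\Sigma)+p\log\Delta$ and $L_{\rm KL}\le2p\Delta$. For the MLE, $\E\tr(\Sigma^{-1}\hat\Sigma)=p$ by \eqref{eq:mle}. This proves sufficiency.

Conversely, both losses are at least $\log\Delta-1$. So Proposition \ref{prop:lower} applies to any estimator with bounded risk. If $n<\nu$, then $f=0$, and integrating the tail bound shows that $\E\log\Delta$ is unbounded. If $n\le\nu+1$, then $f\le2$, and $\E\Lambda$ is unbounded. It remains to note that $L_{\rm KL}\ge\Lambda/2-1$.
\end{proof}

By the facts listed in Section \ref{sec:pre}, the hypothesis holds for all graphs with neither a $K_5$ nor a $K_{2,2,2}$ minor. These include the cycles, for which $\nu=3$. It also holds whenever $\G$ has a complete minor on $\tw(\G)+1$ vertices. This covers the decomposable graphs, for which $\nu=\omega(\G)$, and the complete bipartite graphs $K_{k,m}$, for which $\nu=\min\{k,m\}+1$.

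\subsection{Grids}
The proof of the next result adapts Colin de Verdi\`ere's construction on triangular grids \cite{CdV}.

\begin{Proposition}\label{prop:grid}
The $k\times m$ grid with $m\ge2k$ has $\nu^==\gd=k+1$.
\end{Proposition}
\begin{proof}
The grid has treewidth $k$, so it suffices to find a minor $\Hc$ with $\nu^=(\Hc)\ge k+1$. Let $\Hc$ have the vertices $(a,b)$ with $0\le b\le k-1$ and $0\le a\le k-b$. Join any two of $(a,b)$, $(a+1,b)$, $(a,b+1)$ that are vertices. Number the rows of the grid from $0$ and its columns from $1$. Assign to $(a,b)$ the vertices of row $b$ whose columns lie in $\{2a+b,2a+b+1\}\cap[2k]$. This exhibits $\Hc$ as a minor.

Let $\Omega\in Z_\Hc$ be the sum of the squares $(x_{a,b+1}-x_{a,b}-x_{a+1,b})^2$ over all vertices $(a,b+1)$ with $b\ge0$. Its kernel has the coordinates $y_a=x_{a,0}$, for $0\le a\le k$. On the kernel $x_{a,b}=\sum_j\binom bjy_{a+j}$. So the edge monomial $x_{a,b}x_{a+1,b}$ restricts to $y_ay_{a+b+1}$ plus a combination of monomials $y_iy_j$ with $|i-j|\le b$. By induction on $b$, these restrictions and the squares $y_a^2$ span all quadratic forms on the kernel.
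\end{proof}

With Corollary \ref{cor:loss} this proves the claims about grids in the introduction. On these graphs Buhl's treewidth bound, which is far from sharp for the existence of the MLE, is exactly the sample size at which the Stein risk becomes bounded.

\subsection{Random regular graphs}
Fix $r\ge3$. With probability tending to one, a random $r$-regular graph on $p$ vertices has a complete minor on at least $c\sqrt p$ vertices, for a constant $c>0$ \cite{FKO}. Hence
\[
c\sqrt p\le\nu^=(\G)\le\gd(\G)\le\sqrt{(r+2)p}.
\]
So the exact exponent \eqref{eq:tail} holds for all $n\ge2\sqrt{(r+2)p}$, well inside the range $n\ll p$. Such a model loses on the order of $\sqrt p$ degrees of freedom in the tail, although by (R2) its MLE exists from $r+1$ observations on.

\end{document}
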